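# Sparsity and Accuracy of the Stationary Points of Off-Grid Sparse Bayesian Learning on Uniform Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-grid sparse Bayesian learning (SBL) minimizes a nonconvex cost over variances and grid positions, and little is known about the points where its algorithms stop. We analyze the stationary points for a uniform array of $M$ sensors, allowing a single snapshot and fully coherent sources. We assume that the grid has no gap longer than $\pi/M$, and that the noise parameter $\sigma^2$ is fixed a logarithmic factor above the noise variance. Let $H$ be the logarithm of the sum of $M$, the source amplitudes, and the fitted variances, in noise units. For $S$ sources with no separation condition, every stationary point has a fitted signal covariance of rank $O(SH^7)$ and squared error $O(\sigma^2SH^7)$. When the amplitudes and variances are polynomially bounded, this error is minimax up to logarithms. Under further conditions on separation, strength, noise, and optimality, there is exactly one active point per source. We also show that the sparsity bound fails if the grid is frozen, or if the fitted variances are dropped from $H$. Finally, we derive an error bound for decomposition-based estimation of Kronecker-structured signals.

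**Index Terms:** Sparse Bayesian learning, grid refinement, optimization landscape, line spectral estimation, Kronecker structure.

## I. Introduction

Direction finding, line spectral estimation, and millimeter-wave channel estimation share the model

$$Y=Y_0+N,\qquad Y_0=\sum_s a(\bar\psi_s)\bar x_s^{\mathsf T},\qquad a(\psi)=[e^{\mathrm jl\psi}]_{l=-\tau}^{\tau},\tag{1}$$

where $\tau=(M-1)/2$. The frequencies $\bar\psi_s$ and weights $\bar x_s\in\mathbb C^L$ are unknown, $N$ is noise, and $Y$ is the matrix of $L$ snapshots divided by $\sqrt L$. He and Joseph [1] reduce the estimation of a Kronecker-structured signal, such as an intelligent reflecting surface (IRS) channel, to one single-snapshot problem per dimension. For uniform arrays without compression, each has the form (1).

SBL [2], [3] fits such data by assigning a Gaussian prior variance to each point of a frequency grid. Its off-grid versions also optimize the positions [1], [4], [5]. For their version, OffSBL, He and Joseph prove that the cost converges. They observe that it succeeds where fixed-grid SBL fails, and they leave open the properties of its limit points and its resolution. Existing theory does not settle these questions, for two reasons.

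First, convergence results such as [6] establish stationarity, which alone gives no error bound. The classical structural result allows a local minimum to use $M$ atoms [3], which is enough to fit any data. Results that exclude spurious minima from one snapshot need weights of very different magnitudes [7]. The large-system analysis of stationary points in [8] concerns independent Gaussian dictionaries.

Second, landscape results for covariance likelihoods need many snapshots [9], [10]. The closest work, by Busbib and Wiesel [10], also optimizes variances and frequencies jointly. It proves that the stationary covariance is unique when the sample covariance is close to a positive definite Toeplitz matrix. This requires at least $M$ snapshots and excludes the rank-one sample covariance of [1].

We study the stationary points with no assumption on the number of snapshots or the source correlations. Our contributions are as follows.

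- *Sparsity and denoising:* Suppose the grid has no large gap and $\sigma^2$ dominates the noise. Then every stationary point has rank and normalized error $O(SH^7)$, where $H$ is logarithmic in $M$, the weights, and the fitted variances (Sec. III-A). No separation is needed.
- *Frequency recovery:* For strong sources separated by a constant times $S^4H^{14}/M$, every such point has exactly one active grid point per source. This needs a stronger noise condition, and that no atom added at a source lowers the cost to first order (Sec. III-B).
- *Necessity:* Local minima with about $M$ atoms exist for two sources when the grid is frozen. They exist for three sources when the grid moves but the variances are unrestricted (Sec. III-C).
- *Application:* We bound the error of the two-step estimator of [1] for uniform-array factors, which covers IRS channels with orthogonal training (Sec. IV).

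In short, moving the grid does more than remove grid mismatch: it removes the dense local minima of moderate variance. Near-minimax error itself is attained by convex programs, with separation [11] and without it [12], and the MUSIC function has its own landscape theory [13]. The new point is that first-order stationarity of the SBL cost already enforces this accuracy.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf H}B)$. Frequencies and distances are taken modulo $2\pi$, and $M\ge3$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Off-Grid SBL and Its Stationary Points

### A. Cost Function

Given finitely many grid points $\psi_n$, variances $\gamma_n\ge0$, and a fixed $\sigma>0$, let

$$T=\sum_n\gamma_na(\psi_n)a(\psi_n)^{\mathsf H},\qquad \Sigma=\sigma^2I+T,\qquad \mathcal L(\gamma,\psi)=\log\det\Sigma+\operatorname{tr}(Y^{\mathsf H}\Sigma^{-1}Y).$$

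The signal estimate is the posterior mean $\hat Y=T\Sigma^{-1}Y$. A grid point is *active* if $\gamma_n>0$. The rank $K$ of $T$ is the smaller of $M$ and the number of distinct active points. Define

$$\Lambda(t)=a(t)^{\mathsf H}\Sigma^{-1}a(t),\qquad w(t)^{\mathsf T}=a(t)^{\mathsf H}\Sigma^{-1}Y,\qquad F=\Lambda-\|w\|^2.$$

Then $\partial\mathcal L/\partial\gamma_n=F(\psi_n)$ and $\partial\mathcal L/\partial\psi_n=\gamma_nF'(\psi_n)$. Hence $(\gamma,\psi)$ is *stationary* when

$$F(\psi_n)\ge0\ \text{ for all } n,\qquad F(\psi_n)=F'(\psi_n)=0\ \text{ for active } n.\tag{2}$$

The grid is *covering* if its points, active or not, leave no gap longer than $\pi/M$.

Gridless SBL [5] minimizes the same cost over all positive semidefinite Toeplitz matrices $T$. At its first-order points, $F\ge0$ everywhere and $F$ vanishes at the atoms of $T$. These points therefore satisfy (2) with a covering grid, once inactive points are added. Condition (2) also describes the limits of OffSBL.

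**Lemma 1.** *Run the expectation-maximization (EM) iteration of [1] on the circle, with $\sigma$ fixed and positive initial variances. If its inner and outer iterates converge to a point with distinct $\psi_n$, then that point is stationary.*

*Proof.* The variance update is $\gamma_n\leftarrow\gamma_n-\gamma_n^2F(\psi_n)$. Thus $F(\psi_n)=0$ at an active limit. If $F(\psi_n)<0$ in the limit, then $\gamma_n$ eventually increases and cannot tend to zero. Finally, each limiting $\psi_n$ is an interior coordinate minimizer of the EM majorizer, which is tangent to $\mathcal L$ there. ∎

### B. Noise Condition

We say that the noise is *$\epsilon$-bounded* if

$$|\langle N,bY_0-Z\rangle|\le\epsilon\sigma\sqrt{r+1}\,\|bY_0-Z\|_{\mathrm F}\tag{3}$$

for all $b\in\mathbb C$, all $0\le r\le M$, and all $Z$ whose columns lie in the span of $r$ steering vectors.

**Lemma 2.** *Let $N$ have independent $\mathcal{CN}(0,\sigma_{\mathrm t}^2/L)$ entries. If $\epsilon^2\sigma^2\ge C\sigma_{\mathrm t}^2\log(ML)$, then (3) holds with probability at least $1-M^{-10}$.*

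*Proof.* A column of $Z$ obeys a linear recurrence of order $r$. So the $2M$ real coordinates of a column of $bY_0-Z$ are polynomials of degree at most $M$ in $4r+2$ real parameters. Compare each coordinate with the numbers $i/M$, $|i|\le M$. By the sign-pattern bound [14, Thm. 6.2.1], these comparisons have at most $(CM^3)^{4r+2}$ outcomes. The possible unit-norm columns thus have a $\sqrt{2/M}$-net of this size.

Apply a Gaussian union bound over the nets, over $r$, and over the columns. The net error is controlled by the bound $C\sigma_{\mathrm t}\sqrt{(M+\log L)/L}$ on the norms of the noise columns. Every normalized column correlation is then at most $C\sigma_{\mathrm t}\sqrt{(r+1)\log(ML)/L}$. Cauchy–Schwarz over the columns gives (3). ∎

## III. Theoretical Analysis

### A. Sparsity and Denoising

Let $S\ge1$ arcs of length $1/M$ cover the source frequencies. One may take $S$ to be the number of sources, but a tight cluster of rays need only be counted once. For a given $(\gamma,\psi)$, put

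$$H=\log\Big(M+\frac1\sigma\sum_s\|\bar x_s\|+\frac1{\sigma^2}\sum_n\gamma_n\Big).\tag{4}$$

**Theorem 1 (Sparsity and Accuracy).** *There are absolute constants $\epsilon_0,C>0$ with the following property. If the noise is $\epsilon_0$-bounded, then every stationary point with a covering grid satisfies*

$$K\le CSH^7,\qquad \|\hat Y-Y_0\|_{\mathrm F}^2\le C\sigma^2SH^7.$$

*Proof.* See Appendix A. ∎

To interpret the result, take $L=1$ and $\sigma^2\asymp\sigma_{\mathrm t}^2\log M$, and suppose that the sums in (4) are polynomial in $M$. The bound of $M$ atoms from [3] then improves to $O(S\log^7M)$. The squared error is $O(\sigma_{\mathrm t}^2S\log^8M)$, while the minimax error is at least of order $\sigma_{\mathrm t}^2S\log(eM/S)$ [12]. The theorem covers saddle points as well as local minima, whatever the initialization. Its requirements on the grid and the variances can be checked on the output. The exponent 7 is not optimized.

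The proof uses an electrostatic picture. The log-determinant makes active points repel each other, and the sources act on them through a rational field. The total charge of the sources equals the fitted degrees of freedom plus the error, up to a noise term. Stationarity in $\psi$ forces the field to be small away from the sources, and this bounds the total charge. The picture goes back to Stieltjes [15, Sec. 6.7]. Testing the force balance with Cauchy transforms is the loop-equation method of random matrix theory [16].

### B. Recovery of Separated Sources

For separated sources, Theorem 1 can be sharpened to an exact count.

**Theorem 2 (One Atom per Source).** *Suppose that there are $S$ sources at pairwise distances at least $\Delta\in(0,\pi]$, that $M\|\bar x_s\|^2\ge CS\sigma^2$ for all $s$, and that the noise is $(c/\sqrt S)$-bounded. Consider a stationary point with a covering grid such that*

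$$M\Delta\ge CS^4H^{14},\qquad F(\bar\psi_s)\ge0\ \text{ for all } s.$$

*Then it has exactly $S$ distinct active points $\hat\psi_s$, and they can be labeled so that*

$$\sum_s\|\bar x_s\|^2|\hat\psi_s-\bar\psi_s|^2\le CS\sigma^2M^{-3}.$$

*Proof.* See Appendix B. ∎

The condition on $F$ is automatic in gridless SBL. Otherwise, it can be certified by checking that the trigonometric polynomial $F$ is nonnegative. For fixed $S$, $L=1$, and $H=O(\log M)$, the required separation is polylogarithmically above the Rayleigh length. With $\sigma^2\asymp\sigma_{\mathrm t}^2\log M$, the squared error has the Cramér–Rao order up to one logarithm.

### C. Necessity of the Grid Update and the Variance Term

**Theorem 3 (Dense Local Minima).** *Let $M\equiv3\pmod4$ be sufficiently large, $L=1$, and $N=0$.*

*(i) Fix the uniform grid of $J(M+1)$ points containing $0$, for any integer $J\ge2$. Let $Y=a(0)+a(\pi)$ and $\sigma=(JM)^{-10}$. As a function of $\gamma$ alone, $\mathcal L$ has a local minimum with $M-1$ active points, none at a source, and $H=O(\log JM)$.*

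*(ii) For some $\Delta\sim\sqrt{8\log2/M}$, let $Y=a(-\Delta)-a(0)+a(\Delta)$ and $\sigma=M^{-10}$. Then $\mathcal L$ has a local minimum in $(\gamma,\psi)$ with a covering grid and $M-2$ active points, all in $[\pi/2,3\pi/2]$.*

*Proof.* See Appendix C. ∎

Part (i) shows that Theorem 1 fails on a frozen grid, even one that is polynomially fine and contains the sources. Part (ii) shows that the fitted variances cannot be omitted from (4).

## IV. Application: Kronecker-Structured Signals and IRS Channels

Let $\bar y=\otimes_{i=1}^Iy_i+\bar n$, where $\bar n$ is white circular Gaussian noise. Each $y_i\in\mathbb C^{M_i}$ is a nonzero combination of $S_i$ steering vectors. The first step of [1] computes the leading left singular vector $e_i$ of the $i$th unfolding of $\bar y$. Let $\vartheta_i$ be its angle to $y_i$. The second step applies off-grid SBL to $e_i$ and returns a posterior mean $\tilde y_i$. We assign the angle $\pi/2$ to a zero estimate.

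**Corollary 1.** *Fix $\rho_i\in(0,1/2]$ and set $\sigma_i^2=C_0\rho_i^2M_i^{-1}\log M_i$, with $C_0$ a large absolute constant. Outside an event of probability at most $\sum_i[\mathbb P(\sin\vartheta_i>\rho_i)+CM_i^{-10}]$, every choice of stationary points with covering grids satisfies*

$$\sin^2\angle(\otimes_i\tilde y_i,\otimes_iy_i)\le C\sum_i\rho_i^2\,\frac{S_iH_i^8}{M_i}.$$

*Here $H_i$ is (4) for the $i$th problem, with the weights of $y_i/\|y_i\|$.*

*Proof.* Let $b_i=y_i/\|y_i\|$. After a phase rotation, $e_i=\cos\vartheta_i\,b_i+\sin\vartheta_i\,z_i$. By unitary invariance, $z_i$ is uniform on the unit sphere of $b_i^\perp$. It therefore has the law of $g-b_ib_i^{\mathsf H}g$, normalized, for a standard Gaussian vector $g$.

Apply Lemma 2 to $g$. Its case $r=0$ also bounds $b_i^{\mathsf H}g$, and the normalizing factor is at least $c\sqrt{M_i}$ with the required probability. So $\sin\vartheta_i\,z_i$ is $\epsilon_0$-bounded when $\sin\vartheta_i\le\rho_i$. Theorem 1 now bounds $\|\tilde y_i-\cos\vartheta_i\,b_i\|^2$, and hence $\sin^2\angle(\tilde y_i,y_i)$, by $C\sigma_i^2S_iH_i^7$. Cosines multiply under Kronecker products, so the squared sines are subadditive. ∎

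Thus the second step multiplies the squared decomposition error bound by a factor of order $S_iH_i^8/M_i$, whichever of these stationary points it reaches. The IRS model of [1, Sec. IV] has three factors, two of which are multiplied by training matrices. If those matrices are scaled isometries, applying their adjoints preserves white noise and gives the model above.

## V. Conclusion

On a uniform array with a covering grid and a suitably fixed noise parameter, every stationary point of off-grid SBL is sparse and accurate up to a power of the logarithmic dynamic range $H$. The grid update and the dependence on the fitted variances are both necessary. We have not shown that the EM iterates converge or keep their variances bounded. Joint estimation of $\sigma^2$, and the compressive training matrices simulated in [1], also remain open.

## Appendix A: Proof of Theorem 1

Scale so that $\sigma=1$, and let (3) hold with $\epsilon\le\epsilon_0\le1/4$. Let $m$ be normalized Lebesgue measure on $[-\pi,\pi)$, and put $\gamma=\sum_n\gamma_n\delta_{\psi_n}$ and $\mu=m+\gamma$.

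Let $\mathcal P$ be the span of $e^{\mathrm jlt}$, $l=-\tau,\dots,\tau$. For $p\in\mathcal P$, scalar or vector valued, we use Bernstein's inequalities

$$\|p'\|_\infty\le\tau\|p\|_\infty,\qquad |p(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}\|p\|_\infty,$$

where $\|\cdot\|_\infty$ is the supremum on $\mathbb R$. Since $\Sigma=\int aa^{\mathsf H}d\mu$, every $L^2(\mu)$-orthonormal basis $(\phi_i)$ of $\mathcal P$ satisfies $\sum_i|\phi_i|^2=\Lambda\le M$. Write $k(\zeta)=\frac12\cot(\zeta/2)$. We need three lemmas.

**Lemma 3.** *Every arc $\mathcal J$ satisfies $\int_{\mathcal J}\Lambda\,d\mu\le C(M|\mathcal J|+H)$.*

*Proof.* Let $r=\lceil e^2M|\mathcal J|+2H\rceil$. Choose the basis so that all but at most $r$ of its elements vanish to order $r$ at the midpoint of $\mathcal J$. By Taylor's theorem, these are bounded on $\mathcal J$ by $\sqrt M(\tau|\mathcal J|)^r/r!\le\sqrt Me^{-r}$. The total mass of $\mu$ is at most $e^H$, so the integral is at most $r+M^2e^{H-2r}\le r+1$. ∎

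**Lemma 4.** *For every smooth real periodic $v$,*

$$\Big|\int v\Lambda'\,d\mu\Big|\le\iint_{s\ne t}|(v(s)-v(t))\,k(s-t)|\,\Lambda(s)\Lambda(t)\,d\mu(s)\,d\mu(t).$$

*Proof.* Heine's formula [15] gives $M!\det\Sigma=\int\prod_{i<l}|e^{\mathrm jt_i}-e^{\mathrm jt_l}|^2d\mu^{\otimes M}$. Push $\mu$ forward by $t\mapsto t+\delta v(t)$ and differentiate the logarithm at $\delta=0$. This yields

$$\int v\Lambda'\,d\mu=\iint(v(s)-v(t))\,k(s-t)\,\rho(s,t)\,d\mu(s)\,d\mu(t),$$

where $\rho$ is the two-point density of the normalized integrand. That ensemble is determinantal, so $0\le\rho(s,t)=\Lambda(s)\Lambda(t)-|a(s)^{\mathsf H}\Sigma^{-1}a(t)|^2$. ∎

**Lemma 5.** *Let $\Phi$ be analytic on the closed disk of radius $r$ about a real $\theta$, with values in a finite-dimensional normed space. Suppose $\|\Phi(\theta)\|\ge1$ and $\|\Phi\|\le e^Q$, where $Q\ge1$. Then there is a real $\theta'$ with $|\theta'-\theta|\le r/2$ and $\|\Phi(\theta')\|\ge\|\Phi(\theta)\|$ such that*

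$$\|\Phi(\zeta)-\Phi(\theta')\|\le\tfrac1{10}\|\Phi(\theta')\|\qquad\text{for }|\zeta-\theta'|\le cr/Q.$$

*Proof.* Take $\theta=0$ and $r=1$. Let $\theta'$ maximize the norm of $\Psi(\zeta)=\Phi(\zeta)e^{-4Q\zeta^2}$ on $[-1,1]$. The maximum is at least $\|\Phi(0)\|\ge1$, which forces $|\theta'|\le1/2$.

On the disk, $\|\Psi\|\le e^{5Q}$. The two-constants theorem [17], applied in each half-disk, gives $\|\Psi(\zeta)\|\le\|\Psi(\theta')\|e^{CQ|\operatorname{Im}\zeta|}$ for $|\zeta|\le3/4$. Hence $\|\Phi(\zeta)\|\le C\|\Phi(\theta')\|$ for $|\zeta-\theta'|\le1/(4Q)$. Cauchy's estimate completes the proof. ∎

### A. Energy Identity

Put

$$U=Y_0-\hat Y,\qquad u(t)^{\mathsf T}=a(t)^{\mathsf H}U,\qquad d=\operatorname{tr}(T\Sigma^{-1}),\qquad E=d+\|U\|_{\mathrm F}^2.$$

Note that $\Sigma^{-1}Y=U+N$.

At every grid point, $\|w\|^2\le\Lambda\le M$. Since the grid is covering, Bernstein's inequality gives $\|w\|_\infty\le\sqrt M+\frac\pi4\|w\|_\infty$. Also apply (3) with $b=0$ and $Z=a(t)a(t)^{\mathsf H}N$. We obtain

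$$\|w\|_\infty\le5\sqrt M,\qquad\|a(t)^{\mathsf H}N\|\le\epsilon\sqrt{2M},\qquad\|u\|_\infty\le6\sqrt M.\tag{5}$$

In the rest of this appendix, identify $\mathbb C^L$ with $\mathbb R^{2L}$. The coordinates of $w$ and $u$ are then real elements of $\mathcal P$. Define the real charges $\alpha_s=\bar x_s^{\mathsf T}w(\bar\psi_s)$. By (2), $\langle\hat Y,\Sigma^{-1}Y\rangle=\int\|w\|^2d\gamma=\int\Lambda\,d\gamma=d$. Therefore

$$\sum_s\alpha_s=\operatorname{Re}\langle Y_0,\Sigma^{-1}Y\rangle=E+\operatorname{Re}\langle U,N\rangle\ge E-\epsilon\sqrt{K+1}\,\|U\|_{\mathrm F}.\tag{6}$$

### B. Counting the Active Points

We show that, for an absolute constant $C_1$,

$$K\le C_1E.\tag{7}$$

On the set $\mathcal O=\{F<M/2\}$, (5) gives $(M-\Lambda)+2\|u\|^2>M/4$. Since $\int(M-\Lambda)\,dm=d$, we have $m(\mathcal O)\le8E/M$. If $\mathcal O$ is the whole circle, then $K\le M\le8E$.

Otherwise, consider a component of $\mathcal O$ of length $l$ that contains a zero of $F$. The trigonometric polynomial $F$ has degree less than $M$, satisfies $|F|\le25M$, and equals $M/2$ at the endpoints. Hence $l\ge c/M$. Jensen's formula on the disk of radius $el$ about an endpoint bounds the number of zeros in the component by $\log50+eMl\le CMl$. Active points are zeros of $F$, so summing over components proves (7).

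### C. Force Balance

Define the field of the sources and three length scales:

$$f(\zeta)=\sum_s\alpha_sk(\zeta-\bar\psi_s),\qquad h=\frac{A_1H}M,\qquad\ell=A_2h\sqrt H,\qquad\eta=\frac{A_3H^4}M.$$

The absolute constants $A_1,A_2,A_3\ge1$ are chosen large, in this order. The other constants in this subsection do not depend on them. Assuming $\eta\le1/10$, we prove that

$$|f(\theta)|\le CMH\quad\text{for every real }\theta\text{ at distance at least }\eta\text{ from all sources}.\tag{8}$$

*1) A rank-one transform.* The vector measure $\nu=w\gamma+um-\sum_s\bar x_s\delta_{\bar\psi_s}$ annihilates $\mathcal P$, because $\hat Y+U-Y_0=0$ and $\mathcal P$ is closed under conjugation.

For $p,q\in\mathcal P$ and nonreal $\zeta$, the function $t\mapsto k(\zeta-t)[p(t)q(\zeta)-q(t)p(\zeta)]$ lies in $\mathcal P$. Choose $q(t)=e^{\mp\mathrm j\tau t}$ for $\pm\operatorname{Im}\zeta>0$. It follows that

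$$\int k(\zeta-t)p(t)\,d\nu(t)=p(\zeta)z(\zeta),\qquad z(\zeta)=\frac1{q(\zeta)}\int k(\zeta-t)q(t)\,d\nu(t).\tag{9}$$

The total variation of $\nu$ is at most $e^{CH}$. Hence $\|z(\zeta)\|\le e^{CH-\tau|\operatorname{Im}\zeta|}$ for $|\operatorname{Im}\zeta|\ge h/2$.

By (9), the rank-one matrix $G=wz^{\mathsf T}$ equals $G_+-V$, where

$$G_+(\zeta)=\int k(\zeta-t)\,(ww^{\mathsf T}d\gamma+wu^{\mathsf T}dm),\qquad V(\zeta)=\sum_sk(\zeta-\bar\psi_s)\,w(\bar\psi_s)\bar x_s^{\mathsf T}.$$

Note that $\operatorname{tr}V=f$. By Lemma 3, $\Lambda\mu$ gives mass at most $CMh$ to each arc of length $h$. Summing over such arcs, and using (2) and (5), gives

$$\|G_+(\zeta)\|_*\le B:=CMH\qquad\text{for }h/2\le|\operatorname{Im}\zeta|\le1.\tag{10}$$

*2) A window where the field is nearly constant.* We may assume $|f(\theta)|\ge10B$. On the disk of radius $\eta/2$ about $\theta$, we have $\|V\|_*\le e^{CH}$. Apply Lemma 5 first to $f$, and then to $V$ on the resulting disk. The final radius is at least $c\eta/H^2$, which exceeds $3\ell$ when $A_3$ is large.

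We obtain real numbers $\theta_1$ and $f_0$ such that, on the disk $\mathcal D$ of radius $3\ell$ about $\theta_1$,

$$|f-f_0|\le\frac{|f_0|}{10},\qquad\|V-V(\theta_1)\|_*\le\frac\beta{10},\qquad\beta:=\|V(\theta_1)\|_*\ge|f_0|\ge|f(\theta)|.$$

Let $\mathcal D'=\mathcal D\cap\{|\operatorname{Im}\zeta|\ge h/2\}$. There, (10) gives $\|G+V(\theta_1)\|_*\le\beta/5$. Since $G$ has rank one, $\|V(\theta_1)\|\ge3\beta/5$. Let $b_1,b_2$ be leading left and right singular vectors of the real matrix $V(\theta_1)$. Then

$$|b_1^{\mathsf T}Vb_2|\ge\beta/2\ \text{ on }\mathcal D,\qquad|b_1^{\mathsf T}Gb_2|\ge2\beta/5\ \text{ on }\mathcal D'.\tag{11}$$

Put $\phi=b_1^{\mathsf T}w$. By (5), (11), and the bound on $z$, the function $\log|\phi|-\tau|\operatorname{Im}\zeta|$ is harmonic on $\mathcal D'$ and bounded there by $CH$ in absolute value.

Let $\mathcal R$ be the rectangle $|\operatorname{Re}\zeta-\theta_1|\le\ell$, $|\operatorname{Im}\zeta|\le h$. The gradient estimate for harmonic functions gives

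$$\phi'/\phi=\mp\mathrm j\tau+O(H/h)\quad\text{on the sides }\operatorname{Im}\zeta=\pm h\text{ of }\mathcal R.\tag{12}$$

*3) The transform of the force.* Let $\Xi=z^{\mathsf T}w'$, and define

$$r_G=\frac{Gb_2}{b_1^{\mathsf T}Gb_2},\qquad r_V=\frac{Vb_2}{b_1^{\mathsf T}Vb_2}.$$

On $\mathcal D'$, we have $w=\phi r_G$ and $z^{\mathsf T}=b_1^{\mathsf T}G/\phi$. Consequently,

$$\Xi=\frac{\phi'}\phi\operatorname{tr}G+b_1^{\mathsf T}Gr_G'.$$

By (10) and (11), $r_G$ and $r_V$ are bounded on $\mathcal D'$, and they differ by $O(B/\beta)$. Set $\Xi_0=-b_1^{\mathsf T}Vr_V'$. On the horizontal sides of $\mathcal R$, Cauchy's estimate gives

$$b_1^{\mathsf T}Gr_G'-\Xi_0=b_1^{\mathsf T}G_+r_G'-b_1^{\mathsf T}V(r_G'-r_V')=O(B/h).$$

Combining this with (12) and $\operatorname{tr}G=-f+O(B)$, we find on those sides that

$$\Xi=\pm\mathrm j\tau f+\Xi_0+O(H|f_0|/h+MB).\tag{13}$$

The term $\Xi_0$ may be large. However, it is analytic on all of $\mathcal R$ and bounded there by $e^{CH}$, so it will cancel between the two sides.

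*4) The test function.* Let $v(\zeta)=\exp\big((\cos(\zeta-\theta_1)-1)/h^2\big)$. For $|x|\le\pi$ and $|y|\le h$, it satisfies $|v(\theta_1+x+\mathrm jy)|\le e^{1-x^2/(5h^2)}$. By (9) and Cauchy's formula over one period,

$$\mathcal I:=\int v\,w'^{\mathsf T}d\nu=\frac1{2\pi\mathrm j}\Big(\int_{\operatorname{Im}\zeta=-h}-\int_{\operatorname{Im}\zeta=h}\Big)v\,\Xi\,d\zeta.$$

On both lines, $|\Xi|\le e^{CH}$. For $|x|\ge\ell$, we have $|v|\le e^{1-A_2^2H/5}$. So, for large $A_2$, the parts of the lines outside $\mathcal R$ contribute $O(1)$. The integrals of $\tau vf$ and $v\Xi_0$ over the vertical sides of $\mathcal R$ are also $O(1)$. Substituting (13) and applying Cauchy's theorem gives

$$\mathcal I=-\frac\tau\pi\int_{\theta_1-\ell}^{\theta_1+\ell}vf\,dt+O(H|f_0|+MhB).\tag{14}$$

The first term has absolute value at least $cMh|f_0|$.

We now use stationarity in $\psi$. At active points, $2w'^{\mathsf T}w=\Lambda'$. Hence

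$$\mathcal I=\frac12\int v\Lambda'\,d\mu+\int v\Big(w'^{\mathsf T}u-\frac12\Lambda'\Big)dm-\sum_sv(\bar\psi_s)\,w'(\bar\psi_s)^{\mathsf T}\bar x_s.$$

The last term is $O(1)$, because the sources are farther than $\ell$ from $\theta_1$. The middle term is $O(M^2h)$ by (5) and Bernstein's inequality.

For the first term, use Lemma 4, the mass bound $CMh$ on arcs of length $h$, and $|v|+h|v'|\le Ce^{-x^2/(6h^2)}$. Pairs at distance at most $h$ contribute $O(M^2h)$. The remaining pairs contribute $O(M^2h\log M)$. Thus $|\mathcal I|\le CM^2hH$.

Comparison with (14) gives

$$cMh|f_0|\le CH|f_0|+CM^2hH.$$

Since $Mh=A_1H$, a large $A_1$ absorbs the first term on the right. This proves (8).

### D. Bounding the Total Charge

Let $r=\lceil4H\rceil$. If $6\eta rS>1/2$, then $M\le CSH^5$, and the theorem follows from $K\le M$ and (5). Assume otherwise. In particular, $\eta\le1/10$.

Let $t_1,\dots,t_S$ be the centers of the arcs covering the sources, and define

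$$g(t)=\prod_{i=1}^Sg_1(t-t_i)^r,\qquad g_1(t)=\frac{1-e^{\mathrm jt}}{1+6\eta-e^{\mathrm jt}}.$$

The function $g$ has no negative Fourier modes, and its mean is $g_0=(1+6\eta)^{-rS}\ge1/2$. Since $|g_1|\le1$ and $\int|1-g_1|\,dm\le C\eta\log(1/\eta)$,

$$\int|\operatorname{Im}g|\,dm\le\int|1-g|\,dm\le CS\eta H^2.\tag{15}$$

The conjugate function formula states that $\mathrm{p.v.}\int g(t)k(t-s)\,dm(t)=\frac{\mathrm j}2(g(s)-g_0)$. Taking imaginary parts gives

$$\mathrm{p.v.}\int f\operatorname{Im}g\,dm=\frac12\sum_s\alpha_s\big(\operatorname{Re}g(\bar\psi_s)-g_0\big).\tag{16}$$

Let $\mathcal B$ be the $\eta$-neighborhood of the sources. At each point of $\mathcal B$, some factor satisfies $|g_1(t-t_i)|\le1/3$. Hence $|g|\le3^{-r}$ and $|g'|\le CM^23^{-r}$ on $\mathcal B$.

The set $\mathcal B$ contains the symmetric arc of radius $\eta$ about each source. So the principal value of $k(t-\bar\psi_s)\operatorname{Im}g(t)$ over $\mathcal B$ is $O(M^23^{-r})$. Since $\sum_s|\alpha_s|\le5\sqrt Me^H$, the contribution of $\mathcal B$ to (16) is $O(1)$. The same holds for the terms involving $g(\bar\psi_s)$.

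Outside $\mathcal B$, we use (8) and (15). This yields

$$\Big|\sum_s\alpha_s\Big|\le CMH\cdot S\eta H^2+C\le CSH^7.$$

By (6) and (7), $E\le CSH^7+\epsilon\sqrt{(C_1E+1)E}$. For small $\epsilon_0$, this implies $E\le CSH^7$. Together with (7), it proves the theorem. ∎

## Appendix B: Proof of Theorem 2

We keep $\sigma=1$ and the notation $U,d,E$, and return to complex coordinates. We use the large sieve inequality [18]: the Gram matrix of length-$D$ steering vectors at $\Delta$-separated frequencies has all its eigenvalues within $1+2\pi/\Delta$ of $D$. We also need an extrapolation bound, proved by the polynomial method of Halász used in [19].

**Lemma 6.** *Let $(e_i)$ be a combination of $r\le M$ complex sinusoids. Its energy on $M+D$ consecutive samples is at most $e^{Cr^2D/M}$ times its energy on the first $M$ of them.*

*Proof.* Let $n=\lfloor M/r\rfloor$. By the Fejér–Riesz theorem, there is a polynomial $p$ of degree at most $n$, with no zeros in the open unit disk, such that

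$$|p(e^{\mathrm jt})|^2=1-\Big(\frac{\sin((n+1)t/2)}{(n+1)\sin(t/2)}\Big)^2.$$

Then $p(1)=0$, $|p|\le1$ on the circle, and $\log|p(0)|=\int\log|p|\,dm\ge-C/n$.

A product $\sum_lP_lx^l$ of $r$ rotations of $p$ has degree at most $M$ and annihilates the sequence: $\sum_lP_le_{i-l}=0$. Since $\sum_l|P_l|^2\le1$,

$$|e_i|^2\le(|P_0|^{-2}-1)\sum_{l=1}^M|e_{i-l}|^2.$$

Each added sample therefore multiplies the energy by at most $|P_0|^{-2}\le e^{Cr^2/M}$. ∎

Fix a small absolute constant $\omega$ and put $\delta=\omega/S$. The constants in the hypotheses are chosen after $\omega$, so that $\epsilon^2\le\delta$. By Theorem 1, $K+S\le CSH^7<M$. Thus there are exactly $K$ distinct active points.

*1) Separating the sources.* Let $D=\lceil C/(\delta\Delta)\rceil$ and $a_D(t)=[e^{\mathrm jlt}]_{l=0}^{D-1}$, and let $A_D$ have columns $a_D(\bar\psi_s)$. Define $\chi(t)=A_D^\dagger a_D(t)$, where $\dagger$ denotes the pseudoinverse. Then $\chi_s$ equals one at the $s$th source and zero at the others. The large sieve gives $\|\chi\|_\infty^2\le1+\delta$. Set

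$$U_s=a(\bar\psi_s)\bar x_s^{\mathsf T}-\int a\,\chi_sw^{\mathsf T}d\gamma.$$

The rows of $U$ are samples of a combination of at most $K+S$ sinusoids. The rows of $U_s$ arise by applying the length-$D$ filter $\chi_s$ to that sequence. By Parseval's identity and Lemma 6,

$$\sum_s\|U_s\|_{\mathrm F}^2\le(1+\delta)\,e^{CS^2H^{14}D/M}\,\|U\|_{\mathrm F}^2\le(1+3\delta)\|U\|_{\mathrm F}^2.$$

The last step uses the separation hypothesis.

For any decomposition $Z=R+\int a\,b^{\mathsf T}d\gamma$, Cauchy–Schwarz gives $\operatorname{tr}(Z^{\mathsf H}\Sigma^{-1}Z)\le\|R\|_{\mathrm F}^2+\int\|b\|^2d\gamma$. Apply this to $Z=a(\bar\psi_s)\bar x_s^{\mathsf T}$ and write $\kappa_s=\|\bar x_s\|^2\Lambda(\bar\psi_s)$. Summing over $s$ gives

$$\sum_s\kappa_s\le(1+3\delta)E.\tag{17}$$

*2) Degrees of freedom.* Since $F(\bar\psi_s)\ge0$, we have $2\alpha_s\le2\sqrt{\kappa_s}\le1+\kappa_s$. Combining this with (6), (7), and (17) gives

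$$d+\tfrac12\|U\|_{\mathrm F}^2\le S+3\delta E+2\epsilon^2(C_1E+1).$$

For small $\omega$, this first implies $E\le3S$, and then $d+\frac12\|U\|_{\mathrm F}^2\le S+C\omega$.

Let $P$ project onto the span of the source steering vectors, and let $Q=I-\Sigma^{-1}$. Then $0\preceq Q\preceq I$ and $\operatorname{tr}Q=d$. The large sieve, (17), and the strength hypothesis give

$$\operatorname{tr}(P\Sigma^{-1})\le\frac2M\sum_s\Lambda(\bar\psi_s)\le\omega.$$

It follows that

$$d\ge\operatorname{tr}(PQ)\ge S-\omega,\qquad\|U\|_{\mathrm F}^2\le C\omega,\qquad\|Q-P\|_{\mathrm F}^2\le d+S-2\operatorname{tr}(PQ)\le C\omega.\tag{18}$$

*3) The shape of $F$.* Let $\mathsf D(t)=a(0)^{\mathsf H}a(t)$. By (5) and (18), $\|w\|_\infty^2\le C\omega M$. Using (18) and the large sieve once more, $F$ differs from $M-M^{-1}\sum_s\mathsf D(t-\bar\psi_s)^2$ by $O(\sqrt\omega M)$. By Bernstein's inequality, their second derivatives differ by $O(\sqrt\omega M^3)$.

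For $|t|\le\pi$ and $i\le2$, we have $|\mathsf D^{(i)}(t)|\le CM^i/|t|$. So all terms of the sum except that of the nearest source can be absorbed in these errors.

For a small $c_1$, the function $M-\mathsf D(t)^2/M$ has second derivative at least $cM^3$ on $|t|\le c_1/M$. Elsewhere on the circle it is at least $cM$. Hence, for small $\omega$, $F''\ge cM^3$ on the arcs $|t-\bar\psi_s|\le c_1/M$, and $F>0$ outside them.

By (2), all active points lie in these arcs, with at most one in each. Since $K\ge d>S-1$, each arc contains exactly one, say $\hat\psi_s$. Finally,

$$\Lambda(\bar\psi_s)\ge F(\bar\psi_s)\ge cM^3|\hat\psi_s-\bar\psi_s|^2,$$

and (17) with $E\le3S$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Write $y=Y$. We use three observations.

First, the normalized cost $\mathcal L-M\log\sigma^2$ is at least $y^{\mathsf H}\Sigma^{-1}y$. It is coercive in $\gamma$, uniformly in $\psi$.

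Second, a local minimum over the active parameters remains one after adding inactive grid points where $F>0$. Indeed, the cost is then locally increasing in the added variances.

Third, if a nonzero $q\in\mathcal P$ vanishes at all active points, then

$$\Lambda(t)\ge\frac{|q(t)|^2}{\sigma^2\int|q|^2dm}.\tag{19}$$

### A. Part (i)

The points $t_i=2\pi i/(M+1)$, $0\le i\le M$, satisfy

$$\sum_i(-1)^ia(t_i)=0,\qquad\sum_ia(t_i)a(t_i)^{\mathsf H}=(M+1)I.$$

Let $A$ collect the $M-1$ steering vectors with $t_i\notin\{0,\pi\}$. Then $y=A\xi$ with $\xi_i=\pm1$. Since $a(0)^{\mathsf H}a(\pi)=-1$, we have $A^{\mathsf H}A\succeq2I$.

Minimize $\mathcal L$ over these $M-1$ variances. Comparison with $\gamma_i=1$ gives

$$JM^2\ge y^{\mathsf H}\Sigma^{-1}y=\xi^{\mathsf T}\big(\operatorname{diag}\gamma+\sigma^2(A^{\mathsf H}A)^{-1}\big)^{-1}\xi\ge\sum_i\frac1{\gamma_i+\sigma^2/2}.$$

Hence $\gamma_i\ge1/(2JM^2)$ for all $i$. As $y$ lies in the range of $A$, it follows that $\|w\|_\infty\le2JM^3$.

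The function $q(t)=\sin((M+1)t/2)/\sin t$ belongs to $\mathcal P$ and vanishes at the active points. It satisfies $\int q^2dm\le M$, and $|q|\ge1/J$ at every other grid point. At those points, (19) gives $\Lambda\ge1/(J^2M\sigma^2)>|w|^2$. So we have a local minimum on the full grid.

At this minimum, each $\gamma_i$ equals the posterior second moment of its coefficient. This is at most $(\|y\|^2+\sigma^2)/2\le M+1$, so $H=O(\log JM)$. ∎

### B. Part (ii)

Let $n=M-2$. Parametrize $n$ grid points by $s_i=\cot(\psi_i/2)$, with $\|s\|\le1$. They then lie in $[\pi/2,3\pi/2]$. Define

$$p(t)=\prod_{i=1}^n\Big(\cos\frac t2-s_i\sin\frac t2\Big),\qquad q_i(t)=\frac{p(t)\,\sin\frac{t-\Delta}2\,\sin\frac{t+\Delta}2}{\cos\frac t2-s_i\sin\frac t2}.$$

All these functions are bounded by $\sqrt e$. Call $p(t)(\beta_1\cos\frac t2+\beta_2\sin\frac t2)$ a *null function*. When the $s_i$ are distinct, the $q_i$ and the null functions span $\mathcal P$.

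Let $\mathsf y(q)=q(-\Delta)-q(0)+q(\Delta)$. For $q\in\mathcal P$, Cauchy–Schwarz gives

$$|\mathsf y(q)|^2\le y^{\mathsf H}\Sigma^{-1}y\,\Big(\sigma^2\int|q|^2dm+\int|q|^2d\gamma\Big).\tag{20}$$

Put $x_0=\tan(\Delta/2)$ and $\pi_\pm=2\cos^{M-1}(\Delta/2)\prod_i(1\mp s_ix_0)$. Then $\mathsf y(q_i)=\sin^2(\Delta/2)$. On a null function, $\mathsf y$ takes the value

$$\tfrac12\beta_1(\pi_++\pi_--2)+\tfrac12\beta_2x_0(\pi_+-\pi_-).$$

*1) An interior minimizer.* Let $s^0$ be a symmetric arithmetic progression of norm $1/2$. At $s^0$,

$$\log\pi_+=\log\pi_-=\log2-M\Delta^2/8+O(\Delta^2+M\Delta^4).$$

Choose $\Delta\sim\sqrt{8\log2/M}$ so that $\pi_\pm=1$. Then $\mathsf y$ annihilates the null functions at $s^0$. Hence $y=\sum_i\xi_ia(\psi_i)$ there, with $|\xi_i|=\sin^2(\Delta/2)/|q_i(\psi_i)|\le M^{CM}$. With $\gamma_i=|\xi_i|^2$, the normalized cost is at most $M^3$.

Now minimize $\mathcal L$ over $\|s\|\le1$ and $\gamma\ge0$. At a minimizer, $y^{\mathsf H}\Sigma^{-1}y\le M^3$, so (20) gives

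$$\gamma_iq_i(\psi_i)^2\ge cM^{-5},\qquad|\pi_\pm-1|\le C\sigma M^2.\tag{21}$$

The first bound shows that all $n$ points are active and distinct. Expanding $\log(\pi_+\pi_-)$ and $\log(\pi_+/\pi_-)$, and comparing with $s^0$, the second gives

$$\|s\|^2=\tfrac14+O(x_0^2),\qquad\sum_is_i=O(x_0^2).\tag{22}$$

So the minimizer is interior, and $F=F'=0$ at its points.

*2) A bound on $w$.* The function $w$ is real, since $\mathcal P$ has a real orthonormal basis and the weights are real. Write $w=\sum_i\lambda_iq_i+w_0$, where $w_0$ is null with coefficient vector $\beta$. We have $\gamma_iw(\psi_i)^2=\gamma_i\Lambda(\psi_i)\le1$. By (21), $|\lambda_i|\le CM^{5/2}$.

For $v(t)=\sin t$ or $v(t)=1-\cos t$, the operator $Xq=vq'-\tau v'q$ preserves $\mathcal P$. Its norm is $O(M)$, both in $L^2(m)$ and in the supremum norm. The identity $\int(vF'-2\tau v'F)\,d\gamma=0$ reads

$$\mathsf y(Xw)-\sigma^2\int w\,Xw\,dm=\operatorname{Re}\operatorname{tr}(\Sigma^{-1}TX),$$

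where $X$ on the right acts on coefficient vectors. The right side is $O(M^2)$, and $\sigma^2\int w^2dm\le M^3$. Therefore $|\mathsf y(Xw_0)|\le CM^5$.

Write $q(t)=\cos^{M-1}(t/2)\,Q(x)$, with $x=\tan(t/2)$. The two operators become

$$Q\mapsto xQ'-\tau Q,\qquad Q\mapsto x^2Q'-2\tau xQ.$$

For $w_0$, we have $Q=P(x)(\beta_1+\beta_2x)$ with $P(x)=\prod_i(1-s_ix)$. Its images are $xP'\cdot(\beta_1+\beta_2x)$ and $(x^2P'-nxP)(\beta_1+\beta_2x)$, plus null functions with coefficients $O(M\|\beta\|)$. Applying $\mathsf y$ and (20), we obtain

$$\left\|\begin{bmatrix}e_+&e_-\\x_0(e_+-n)&-x_0(e_--n)\end{bmatrix}\begin{bmatrix}w_0(\Delta)\\w_0(-\Delta)\end{bmatrix}\right\|\le CM^5+C\sigma M^{5/2}\|\beta\|,$$

where $e_\pm=\pm x_0P'(\pm x_0)/P(\pm x_0)$.

By (22), $e_\pm=-x_0^2/4+O(x_0^3)$. The determinant is therefore of order $M^{-1/2}$, and the inverse matrix has norm $O(M)$. Since $w_0(\pm\Delta)=\frac12\pi_\pm(\beta_1\pm\beta_2x_0)$ and $\sigma=M^{-10}$, we conclude that $\|\beta\|\le CM^7$.

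*3) Completing the grid.* Let $t$ be at distance at least $M^{-3}$ from all active points. Then $|q_i(t)|\le CM^3|p(t)|$, and hence $|w(t)|\le CM^7|p(t)|$. Applying (19) to the null function $p(\cdot)\cos((\cdot-t)/2)$ gives $\Lambda(t)\ge p(t)^2/(e\sigma^2)$. Thus $F(t)>0$.

Every arc of length $1/M$ contains such a point. Adding finitely many of them as inactive points gives a covering grid and preserves the local minimum. ∎
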